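# Adaptive Economic Model Predictive Control: A Short Proof of the Transient Performance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Degner, Soloperto, Zeilinger, Lygeros, and Köhler on adaptive economic model predictive control (MPC). The theorem guarantees recursive feasibility, constraint satisfaction, and a transient performance bound. We keep its hypotheses: Lipschitz dynamics that are affine in the unknown parameters, Lipschitz costs and feedback, compact constraints, bounded uncertainty with a convex parameter set, a valid tube and terminal cost, and initial feasibility. As in the original proof, setpoints are given by a Lipschitz steady-state map and are covered by the Lipschitz bounds. One induction on the horizon replaces the comparison of predicted trajectories, and one triangle inequality accounts for the drifting parameters. The resulting bound is linear in the path length of the parameters and implies the bound originally stated.

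## I. Introduction

Economic MPC chooses its inputs by minimizing a predicted operating cost. When the model is estimated online, the predictions and the best setpoint both change at every step. A performance analysis has to account for these changes without assuming that the estimate converges.

Degner et al. [1, Theorem 1] do this for nonlinear systems with bounded disturbances and time-varying parameters. Their controller combines a tube, an artificial setpoint, and a projected least-mean squares (LMS) estimator. They bound the accumulated excess of the closed-loop cost over the setpoint cost. This note proves the same theorem, for the same controller, in fewer steps.

### Related Work

*Adaptive economic MPC.* The closest work is [1], which extends the linear analysis in [2] and contains the only earlier proof of the theorem that we know. That proof predicts two trajectories with consecutive estimates and bounds their distance at each stage [1, Proposition 3]. It then treats the stage costs and the terminal cost separately. Two more results [1, Proposition 1 and Lemma 3] control the accumulated prediction error. The later paper [3] analyzes a different controller, with a tracking cost and soft state constraints.

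*MPC analysis.* Like [1], we use the shifted tube of [4] and the telescoping argument of economic MPC [5], [6]. We add two known ideas. First, a terminal cost inequality propagates to longer horizons by induction, as in the classical monotonicity argument for value functions [7], [8]. Second, the cost of a fixed candidate is continuous even when the optimal cost is not, a fact used in the study of inherent robustness [9].

*LMS estimation.* For constant parameters, LMS is a contraction from the initial error and the noise to the prediction errors [10], [11]. The projected version is used for MPC in [12]. Drift is commonly handled by bounding the change of a squared distance with the diameter of the parameter set, both in online learning [13] and in [1], [3]. We keep the contraction viewpoint and apply the triangle inequality before any such bound is needed.

### Contribution

We work under Assumptions 1–5 of [1], with the treatment of setpoints that its proof uses (Convention 1 below).

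- One induction gives both the decrease and the Lipschitz continuity of the cost of a fixed tube (Proposition 2). It involves neither the estimator nor a pair of predicted trajectories.
- The norm of one stacked vector bounds the accumulated prediction error, without using the diameter of the parameter set (Proposition 1).
- A four-line calculation then proves [1, Theorem 1], with a smaller term for the parameter variations than the one stated there (Theorem 1).

No result from [1] or the other references is used in the proofs.

*Outline.* Sections II and III state the setting and the controller. Section IV gives the theorem and compares the two proofs, and Section V concludes. The three main proofs are in the Appendix.

### Notation

The set $\mathbb N$ includes zero. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $|w_{[0,T-1]}|_{\mathcal L_2}^2:=\sum_{k=0}^{T-1}\|w_k\|^2$. For a function of several arguments, Lipschitz constants refer to the sum of the norms of the arguments. The projection $\Pi_\Theta$ onto a closed convex set $\Theta$ fixes the points of $\Theta$ and is non-expansive.

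## II. Problem Setup and Preliminaries

This section restates the setting of [1]: the system (Section II-A), the tubes (Section II-B), the estimator (Section II-C), and the regularity conditions (Section II-D). The assumptions are numbered as in [1].

### A. Problem Setup

The system is
$$
x_{k+1}=f_{\mathrm w}(x_k,u_k,\theta_k,d_k),\qquad f_{\mathrm w}(x,u,\theta,d):=f(x,u,\theta)+E(x,u)d, \tag{1}
$$
where $f(x,u,\theta):=f_0(x,u)+G(x,u)\theta$. The state $x_k\in\mathbb R^{n_x}$ is measured, while the parameter $\theta_k$ and the disturbance $d_k$ are unknown. Each step incurs a cost $\ell(x_k,u_k)$ of arbitrary sign. For a compact set $\mathbb Z$, we require
$$
(x_k,u_k)\in\mathbb Z\qquad\forall k\in\mathbb N. \tag{2}
$$

**Assumption 1** (Bounded uncertainty). For all $k$, $\theta_k\in\Theta$ and $d_k\in\mathbb D$. Both sets are known and compact, $\Theta$ is convex, and $0\in\mathbb D$.

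We write $c_\theta$ for the diameter of $\Theta$, and set
$$
w_k:=E(x_k,u_k)d_k,\qquad \Delta\theta_k:=\theta_{k+1}-\theta_k,\qquad P_T:=\sum_{k=0}^{T-1}\|\Delta\theta_k\|.
$$

### B. Robust MPC Framework

Fix a nominal parameter $\bar\theta\in\Theta$, a set-valued map $\Phi$, and a feedback $\kappa$ with $\kappa(z,z,v)=v$ for $(z,v)\in\mathbb Z$.

**Assumption 2** (Tube propagation). Let $x,z\in\mathbb X\subseteq\mathbb R^{n_x}$ and $u=\kappa(x,z,v)$. If $(x,u)$ and $(z,v)$ lie in $\mathbb Z$, then $f_{\mathrm w}(x,u,\theta,d)\in\Phi(\mathbb X,z,v)$ for all $\theta\in\Theta$ and $d\in\mathbb D$.

A *tube* is an infinite sequence $\pi=(\mathbb X_j,z_j,v_j)_{j\in\mathbb N}$ such that $z_0\in\mathbb X_0$ and, for every $j$,
$$
\begin{aligned}
&z_{j+1}=f(z_j,v_j,\bar\theta), && (z_j,v_j)\in\mathbb Z,\\
&\mathbb X_{j+1}\supseteq\Phi(\mathbb X_j,z_j,v_j), && (x,\kappa(x,z_j,v_j))\in\mathbb Z\quad\forall x\in\mathbb X_j.
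\end{aligned} \tag{3}
$$
Its *shift* $\sigma\pi$ is obtained by deleting the entry $j=0$. For $x\in\mathbb X_0$ and $u=\kappa(x,z_0,v_0)$, Assumption 2 and (3) give
$$
(x,u)\in\mathbb Z,\qquad f_{\mathrm w}(x,u,\theta,d)\in\mathbb X_1\quad\forall\theta\in\Theta,\ d\in\mathbb D. \tag{4}
$$
The choice $(x,\theta,d)=(z_0,\bar\theta,0)$ yields $z_1\in\mathbb X_1$, so $\sigma\pi$ is again a tube. Restricting the sets $\mathbb X_j$ to a fixed family, such as ellipsoids, changes nothing below.

### C. Least-Mean Squares Parameter Estimation

Let $g:=\sup_{(x,u)\in\mathbb Z}\|G(x,u)\|$. Choose $\hat\theta_0\in\Theta$ and a gain $\mu>0$ with $\mu g^2\le1$. With $G_k:=G(x_k,u_k)$, the estimator is
$$
e_k:=x_{k+1}-f(x_k,u_k,\hat\theta_k),\qquad \hat\theta_{k+1}:=\Pi_\Theta\big(\hat\theta_k+\mu G_k^\top e_k\big). \tag{5}
$$

**Proposition 1** (Prediction error). *If Assumption 1 and (2) hold, then for all $k,T\in\mathbb N$,*
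$$
\|\hat\theta_{k+1}-\hat\theta_k\|\le\sqrt\mu\,\|e_k\|, \tag{6a}
$$
$$
\sum_{k=0}^{T-1}\|e_k\|\le 2\sqrt T\,|w_{[0,T-1]}|_{\mathcal L_2}+\sqrt{\frac T\mu}\,\big(\|\hat\theta_0-\theta_0\|+P_T\big). \tag{6b}
$$

*Proof.* See Appendix A.

### D. Regularity Conditions

Let $\mathbb Z_x$ and $\mathbb Z_u$ be compact convex sets with $\mathbb Z\subseteq\mathbb Z_x\times\mathbb Z_u$.

**Assumption 3** (Regularity). For states in $\mathbb Z_x$, inputs in $\mathbb Z_u$, and $(\theta,d)\in\Theta\times\mathbb D$, the functions $f_{\mathrm w}$, $\ell$, and $\kappa$ have Lipschitz constants $L_{\mathrm{dyn}}$, $L_\ell$, and $L_\kappa$.

**Assumption 4** (Steady states). An $L_{\mathrm h}$-Lipschitz map $h:\mathbb Z_u\times\Theta\to\mathbb R^{n_x}$ is given. With $\kappa_{\mathrm s}(v,\theta):=\kappa(h(v,\theta),h(v,\bar\theta),v)$, it satisfies, for all $v$ and $\theta$,
$$
f(h(v,\theta),\kappa_{\mathrm s}(v,\theta),\theta)=h(v,\theta),\qquad f(h(v,\bar\theta),v,\bar\theta)=h(v,\bar\theta).
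$$

The cost of such a steady state is $\ell^{\mathrm s}(v,\theta):=\ell(h(v,\theta),\kappa_{\mathrm s}(v,\theta))$.

## III. MPC Design

Section III-A writes the controller of [1] in recursive form. Section III-B states the two properties of its cost that the analysis needs.

### A. The MPC Problem

**Assumption 5** (Terminal cost). The function $\ell_{\mathrm f}$ is $L_{\mathrm f}$-Lipschitz on $\mathbb Z_x\times\mathbb Z_x\times\mathbb Z_u\times\Theta$. For $x\in\mathbb Z_x$, $v\in\mathbb Z_u$, $\theta\in\Theta$, and $u=\kappa(x,h(v,\bar\theta),v)$,
$$
\ell(x,u)+\ell_{\mathrm f}\big(f(x,u,\theta),h(v,\theta),v,\theta\big)\le\ell_{\mathrm f}\big(x,h(v,\theta),v,\theta\big)+\ell^{\mathrm s}(v,\theta). \tag{7}
$$

An *$n$-plan* is a tube that is constant from index $n$ on and has $z_n=h(v_n,\bar\theta)$. Its *final input* is $v^\pi:=v_n$. Every $n$-plan is an $(n+1)$-plan, and the shift of an $(n+1)$-plan is an $n$-plan with the same final input.

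For a plan $\pi$ and $(x,\theta)\in\mathbb X_0\times\Theta$, define the predicted costs
$$
\begin{aligned}
V_0^\pi(x,\theta)&:=\ell_{\mathrm f}\big(x,h(v^\pi,\theta),v^\pi,\theta\big),\\
V_{n+1}^\pi(x,\theta)&:=\ell(x,u)+V_n^{\sigma\pi}\big(f(x,u,\theta),\theta\big),\qquad u=\kappa(x,z_0,v_0).
\end{aligned} \tag{8}
$$
The recursion is well defined by (4) with $d=0$.

Fix a horizon $N\ge1$ and a weight $\beta\ge0$. At time $k$, the controller solves
$$
\min_{N\text{-plans }\pi}\ V_N^\pi(x_k,\hat\theta_k)+\beta\,\ell^{\mathrm s}(v^\pi,\hat\theta_k)\quad\text{s.t.}\quad x_k\in\mathbb X_0,\quad\ell^{\mathrm s}(v^\pi,\hat\theta_k)\le\lambda_k, \tag{9}
$$
starting with $\lambda_0=\infty$. As in [1], a minimizer $\pi_k=(\mathbb X_{j|k},z_{j|k},v_{j|k})_j$ is taken to exist whenever (9) is feasible. The controller sets
$$
u_k:=\kappa(x_k,z_{0|k},v_{0|k}),\qquad\lambda_{k+1}:=\ell^{\mathrm s}(v^{\pi_k},\hat\theta_{k+1}). \tag{10}
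$$

**Convention 1** (Setpoints).

- (a) Steady states are the ones given by $h$. Thus the final nominal state of a plan is $h(v^\pi,\bar\theta)$, and the optimized setpoint is $(\hat x_k^{\mathrm s*},\hat u_k^{\mathrm s*}):=\big(h(v^{\pi_k},\hat\theta_k),\kappa_{\mathrm s}(v^{\pi_k},\hat\theta_k)\big)$.
- (b) The Lipschitz bounds on $\ell$, $\kappa$, and $\ell_{\mathrm f}$ also cover the arguments $h(v^\pi,\theta)$ and $\kappa_{\mathrm s}(v^\pi,\theta)$, for plans $\pi$ and $\theta\in\Theta$. This is automatic if these points lie in $\mathbb Z_x$ and $\mathbb Z_u$.

In particular,
$$
|\ell^{\mathrm s}(v^\pi,\theta)-\ell^{\mathrm s}(v^\pi,\theta')|\le L_{\mathrm s}\|\theta-\theta'\|,\qquad L_{\mathrm s}:=L_\ell(1+L_\kappa)L_{\mathrm h}. \tag{11}
$$

**Remark 1** (Agreement with [1]). Problem (9) is Problem (14) of [1], with the last entry of the tube repeated forever. The terminal constraints of [1] are the case $j=N$ of (3), and unrolling (8) gives its predicted cost. The condition $(z_j,v_j)\in\mathbb Z$ is implicit there, since Assumption 2 cannot be applied without it.

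Both parts of Convention 1 are also used in the proof in [1]. Part (a) is used when (7) is applied to the optimizer and the setpoint cost is written as $\ell^{\mathrm s}$. Part (b) is used when $\ell_{\mathrm f}$ and $\ell^{\mathrm s}$ are compared at two estimates.

**Remark 2** (Other equilibria). The theorem would be false if the setpoint could be any equilibrium. Take $f_0(x,u)=x$, $G=E=0$, $\Theta=\mathbb D=\{0\}$, $\mathbb Z=[-1,1]\times\{0\}$, $\kappa(x,z,v)=v$, $\Phi(\mathbb X,z,v)=\mathbb X$, $h=0$, $\ell=-|x|$, and $\ell_{\mathrm f}=0$. Assumptions 1–5 hold and there is no uncertainty. From $x_0=0$, the state stays at zero. For $\beta>0$, an unrestricted optimizer would choose the equilibrium $\pm1$, so the excess cost after $T$ steps would be $T$.

### B. The Cost of a Fixed Plan

Define $a_0:=L_{\mathrm f}$, $b_0:=L_{\mathrm f}(1+L_{\mathrm h})$, and
$$
a_{n+1}:=(1+L_\kappa)(L_\ell+L_{\mathrm{dyn}}a_n),\qquad b_{n+1}:=b_n+g\,a_n. \tag{12}
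$$

**Proposition 2** (Cost of a plan). *Under Assumptions 1–5 and Convention 1, every $n$-plan $\pi$ satisfies, for all $x,x'\in\mathbb X_0$ and $\theta,\theta'\in\Theta$,*
$$
V_{n+1}^\pi(x,\theta)\le V_n^\pi(x,\theta)+\ell^{\mathrm s}(v^\pi,\theta), \tag{13a}
$$
$$
|V_n^\pi(x,\theta)-V_n^\pi(x',\theta')|\le a_n\|x-x'\|+b_n\|\theta-\theta'\|. \tag{13b}
$$

*Proof.* See Appendix B.

## IV. Theoretical Analysis

Section IV-A states the transient bound, and Section IV-B compares the argument with the original one.

### A. Transient Performance

**Theorem 1** (Transient performance; cf. [1, Theorem 1]). *Suppose that Assumptions 1–5 and Convention 1 hold and that (9) is feasible at $k=0$. Along the closed loop (1), (5), (10), Problem (9) remains feasible and (2) holds. Moreover, for every $T\in\mathbb N$,*
$$
\begin{aligned}
&\sum_{k=0}^{T-1}\big[\ell(x_k,u_k)-\ell(\hat x_k^{\mathrm s*},\hat u_k^{\mathrm s*})\big]\\
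&\quad\le(C_A+\sqrt\mu\,\beta L_{\mathrm s})\left(2\sqrt T\,|w_{[0,T-1]}|_{\mathcal L_2}+\sqrt{\frac T\mu}\,\|\hat\theta_0-\theta_0\|+\sqrt{\frac T\mu}\,P_T\right)+C_{\mathcal J}.
\end{aligned} \tag{14}
$$
*Here $C_A:=a_N+\sqrt\mu\,b_N$. The constants $C_A,L_{\mathrm s},C_{\mathcal J}\ge0$ do not depend on $T$, $x_0$, $\hat\theta_0$, or the sequences $(\theta_k)$ and $(d_k)$.*

*Proof.* See Appendix C.

Since $\|\Delta\theta_k\|\le c_\theta$, we have $\|\Delta\theta_k\|\le\sqrt{c_\theta\|\Delta\theta_k\|}$, and therefore
$$
\sqrt{\frac T\mu}\,P_T\le\sqrt{\frac{2Tc_\theta}{\mu}}\sum_{k=0}^{T-1}\sqrt{\|\Delta\theta_k\|}. \tag{15}
$$
Inserting (15) into (14) gives exactly the inequality of [1, Theorem 1].

If the disturbance energy and the total path length are finite, the right side of (14) is $O(\sqrt T)$. Division by $T$ then shows that the asymptotic average cost is at most $\limsup_k\ell(\hat x_k^{\mathrm s*},\hat u_k^{\mathrm s*})$, which is the performance bound in [1, Corollary 1].

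### B. Discussion

*a) What is simpler.* The shifted candidate, the one-step LMS inequality, and the telescoping sum are shared with [1]. Three other parts of that proof are shortened or removed.

- The conditions (3) are the same at every index, so the terminal constraints need no separate feasibility check.
- The cost is compared at two points of one function $V_N^{\sigma\pi}$. The induction in Proposition 2 replaces the trajectory estimate [1, Proposition 3], the stage-by-stage cost comparison, and the separate estimates for the terminal cost.
- Drift enters the norm of a stacked error vector additively. This avoids the second expansion of a square in [1, Proposition 1] and the term-by-term splitting of the drift under a square root in [1, Lemma 3].

*b) Parameter variations.* The drift term in (14) is at most $1/\sqrt2$ times the one stated in [1, Theorem 1]. The proof of [1, Lemma 3] also contains an intermediate estimate with $\sqrt{2c_\theta P_T}$ in place of our $P_T$. Our term is the smaller of these two for $0<P_T<2c_\theta$, and the larger for $P_T>2c_\theta$.

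*c) Constants.* The theorem in [1] asserts only that uniform constants exist. With $S:=\sum_{i=0}^N[L_{\mathrm{dyn}}(1+L_\kappa)]^i$, solving (12) and using $\sqrt\mu\,g\le1$ gives
$$
C_A\le\sum_{n=0}^Na_n+\sqrt\mu\,b_0\le S\big(N(1+L_\kappa)L_\ell+L_{\mathrm f}\big)+\sqrt\mu\,L_{\mathrm f}(1+L_{\mathrm h}).
$$
This is the expression in the proof in [1], with $N(1+L_\kappa)$ in place of $N-1$. There are $N$ stage costs to compare, and the factor $1+L_\kappa$, here and in (11), accounts for the dependence of the input on the state.

*d) Inexact optimization.* Optimality is used only to compare $\pi_{k+1}$ with $\sigma\pi_k$. Hence Theorem 1 also holds for any solver that returns a feasible plan and, for $k\ge1$, does at least as well as the shifted one. In that form it does not require a minimizer to exist.

## V. Conclusion

Under its original assumptions and treatment of setpoints, the transient bound of [1] follows from two elementary facts. The cost of a fixed plan inherits decrease and Lipschitz continuity from the terminal cost. The stacked LMS error grows by at most the scaled distance that the parameter travels.

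## Appendix: Proofs of the Main Results

The two propositions are proved independently in Appendices A and B, and combined in Appendix C.

### A. Proof of Proposition 1

By (2) and $\mu g^2\le1$, the step $\mu G_k^\top e_k$ has norm at most $\sqrt\mu\,\|e_k\|$. Since $\Pi_\Theta$ is non-expansive and fixes $\hat\theta_k$, this gives (6a).

Put $\tilde x_k:=G_k(\theta_k-\hat\theta_k)$, so that $e_k=\tilde x_k+w_k$. The projection also fixes $\theta_k$, which gives the usual LMS inequality
$$
\begin{aligned}
\tfrac1\mu\|\theta_k-\hat\theta_{k+1}\|^2&\le\tfrac1\mu\|\theta_k-\hat\theta_k\|^2-2e_k^\top\tilde x_k+\|e_k\|^2\\
&=\tfrac1\mu\|\theta_k-\hat\theta_k\|^2+\|w_k\|^2-\|\tilde x_k\|^2.
\end{aligned} \tag{16}
$$
For $0\le k\le T$, stack the parameter error, the past errors $\tilde x_i$, and the remaining disturbances:
$$
\xi_k:=\Big(\frac{\theta_k-\hat\theta_k}{\sqrt\mu},\ \tilde x_0,\dots,\tilde x_{k-1},\ w_k,\dots,w_{T-1}\Big).
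$$
For $k<T$, inequality (16) says exactly that $\|\xi_{k+1}-(\Delta\theta_k/\sqrt\mu,0,\dots,0)\|\le\|\xi_k\|$. By the triangle inequality, $\|\xi_{k+1}\|\le\|\xi_k\|+\|\Delta\theta_k\|/\sqrt\mu$. Hence
$$
|\tilde x_{[0,T-1]}|_{\mathcal L_2}\le\|\xi_T\|\le\|\xi_0\|+\frac{P_T}{\sqrt\mu}\le|w_{[0,T-1]}|_{\mathcal L_2}+\frac{\|\hat\theta_0-\theta_0\|+P_T}{\sqrt\mu}.
$$
By Cauchy–Schwarz, $\sum_{k<T}\|e_k\|\le\sqrt T\big(|\tilde x_{[0,T-1]}|_{\mathcal L_2}+|w_{[0,T-1]}|_{\mathcal L_2}\big)$, and (6b) follows. ∎

### B. Proof of Proposition 2

We use induction on $n$. For a $0$-plan, (13a) is (7), and (13b) follows from the Lipschitz bounds on $\ell_{\mathrm f}$ and $h$.

Let $\pi$ be an $(n+1)$-plan. Put $u=\kappa(x,z_0,v_0)$ and $y=f(x,u,\theta)$, and define $u',y'$ from $x',\theta'$ in the same way. By (4), $(x,u),(x',u')\in\mathbb Z$ and $y,y'\in\mathbb X_1$. The induction hypothesis therefore applies to the $n$-plan $\sigma\pi$ at $y$ and $y'$. By (8),
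$$
V_{n+2}^\pi(x,\theta)-V_{n+1}^\pi(x,\theta)=V_{n+1}^{\sigma\pi}(y,\theta)-V_n^{\sigma\pi}(y,\theta)\le\ell^{\mathrm s}(v^\pi,\theta),
$$
which is (13a) for $n+1$. Likewise,
$$
|V_{n+1}^\pi(x,\theta)-V_{n+1}^\pi(x',\theta')|\le L_\ell(1+L_\kappa)\|x-x'\|+a_n\|y-y'\|+b_n\|\theta-\theta'\|.
$$
Since $\|y-y'\|\le L_{\mathrm{dyn}}(1+L_\kappa)\|x-x'\|+g\|\theta-\theta'\|$, this gives (13b) with the constants (12). ∎

### C. Proof of Theorem 1

*Recursive feasibility.* Suppose that (9) is feasible at time $k$, and write $\pi:=\pi_k$, $v:=v^\pi$, and $y:=f(x_k,u_k,\hat\theta_k)$. By (4), $(x_k,u_k)\in\mathbb Z$, and both $x_{k+1}$ and $y$ lie in the first set of the $N$-plan $\sigma\pi$. This plan has final input $v$, so by (10) it meets the last constraint of (9) at time $k+1$ with equality. Thus $\sigma\pi$ is feasible at time $k+1$. By induction, (9) is always feasible and (2) holds.

*One step.* Let $\mathcal J_k$ be the objective of (9) at $\pi_k$, and put $C:=C_A+\sqrt\mu\,\beta L_{\mathrm s}$. Then
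$$
\begin{aligned}
\mathcal J_{k+1}&\le V_N^{\sigma\pi}(x_{k+1},\hat\theta_{k+1})+\beta\ell^{\mathrm s}(v,\hat\theta_{k+1})\\
&\le V_N^{\sigma\pi}(y,\hat\theta_k)+\beta\ell^{\mathrm s}(v,\hat\theta_k)+C\|e_k\|\\
&=V_{N+1}^\pi(x_k,\hat\theta_k)-\ell(x_k,u_k)+\beta\ell^{\mathrm s}(v,\hat\theta_k)+C\|e_k\|\\
&\le\mathcal J_k-\ell(x_k,u_k)+\ell(\hat x_k^{\mathrm s*},\hat u_k^{\mathrm s*})+C\|e_k\|.
\end{aligned} \tag{17}
$$
The first line is optimality. The second uses (13b) and (11), together with $x_{k+1}-y=e_k$ and (6a). The third is (8), and the fourth is (13a).

*Summation.* The value $\mathcal J_k$ is the sum of $N$ values of $\ell$ on $\mathbb Z$, one value of $\ell_{\mathrm f}$, and one value of $\beta\ell^{\mathrm s}$. These are Lipschitz functions evaluated on fixed bounded sets, so $|\mathcal J_k|\le M$ for a constant $M$ that depends only on the problem data. Summing (17) over $k<T$ gives
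$$
\sum_{k=0}^{T-1}\big[\ell(x_k,u_k)-\ell(\hat x_k^{\mathrm s*},\hat u_k^{\mathrm s*})\big]\le2M+C\sum_{k=0}^{T-1}\|e_k\|.
$$
Now (6b) yields (14) with $C_{\mathcal J}:=2M$. ∎
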